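# Decoding Count-Min: Tight Bounds for Multiset Similarity from Uniformly Hashed Counters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min and Count sketches are maintained on many streams for frequency estimation. SimiSketch proposed reading the Jaccard similarity of two multisets from the same counters. We determine, up to constant factors, how many counters this takes when the decoder is unrestricted. Assume fully random hashing and at most $n$ distinct items, with $n$ large. For $n^{-1/5}\le\varepsilon\le 1/4$, additive error $\varepsilon$ takes

$$\Theta\left(\min\left\{\frac{n}{\varepsilon^2\log^2 n},\ \frac{n}{\log n}\right\}\right)$$

counters in the worst case. The upper bound uses one ordinary Count-Min row per multiset, with new decoders. At constant error, $O(n/\log^2 n)$ counters even determine both multisets approximately, up to a common renaming of the items. The lower bound holds for every decoder and every *homogeneous* integer linear sketch. This class includes the AMS sketch and, with any number of rows, Count-Min, Count sketch and the linear versions of SimiSketch. It excludes sketches with heavy-tailed weights or subsampling, which are known to need far fewer counters.

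## 1 INTRODUCTION

### 1.1 Background and Motivation

Comparing two streams is a basic task in network measurement and text mining. Items repeat in these applications, so the objects being compared are multisets, and a standard measure is their Jaccard similarity.

Dong et al. [1] proposed SimiSketch, which estimates this similarity from Count-Min tables [2] and Count sketch tables [3]. The approach is attractive because an update touches one cell per row, and the tables are often present already for other queries. They give three estimators and prove an error bound for the first. That bound assumes that $K$ significant items carry nearly all of the mass and that no two of them collide, which takes order $K^2$ counters in a row.

This leaves the main question open: *how much do these tables know about similarity?* An estimator may fail because it is poorly designed, or because collisions have destroyed the information. To tell the two apart we must consider all decoders. The same is needed to decide whether extra rows or random signs help.

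### 1.2 Our Proposed Solution

We answer the question for *homogeneous* sketches. Informally, each item adds a random integer vector to the counters, and all of its possible vectors look alike (Definition 2.1).

**Theorem 1.1.** *There are constants $c,C>0$ such that the following holds for all large $n$ and all $n^{-1/5}\le\varepsilon\le1/4$. Put*

$$s^*=\min\left\{\frac{n}{\varepsilon^2\ln^2 n},\ \frac n{\ln n}\right\}.$$

*Consider pairs of multisets with at most $n$ distinct items in total, under fully random hashing.*

1. *One Count-Min row of at most $Cs^*$ counters per multiset suffices to estimate the Jaccard similarity within $\varepsilon$ with probability $2/3$.*
2. *No decoder achieves this from a homogeneous sketch with at most $cs^*$ counters.*

Thus a single row is optimal up to a constant factor. At constant error it still works when a typical counter mixes order $\log^2 n$ items. We also prove three related results.

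- **The multisets can be recovered up to renaming.** Suppose $K$ items carry all but a fraction $\delta$ of the mass. Rows of $l$ counters then determine the multisets, up to a common renaming, with relative $\ell_1$ error $O(\delta+(1+\sqrt{K/l})/\log l)$ (Corollary 3.7). At fixed accuracy this replaces the $K^2$ counters of [1] by $O(K/\log^2K)$.
- **Smaller tables fail completely.** With $o(n/\log^2n)$ counters, no homogeneous sketch distinguishes similarity at least $0.99$ from similarity at most $0.01$ on all inputs (Theorem 4.6(a)).
- **Signs can hurt.** If the decoder sees only the two tables, Count sketch needs $\Theta(n/\log n)$ counters at any constant error below $1/2$ (Theorems 3.2 and 4.6(b)). This is a logarithmic factor more than Count-Min needs.

Each logarithm in the upper bound has its own source. First, a row of $l$ counters reveals the Laplace transform of the multiplicities at arguments up to order $\log l$, in units where the average counter is $1$. Second, multiplicities are nonnegative, and a polynomial of degree $L$ resolves distances of order $1/L^2$ near the end of an interval, against $1/L$ in its interior.

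For the lower bound we add a small number of heavy *mask* items. With $s$ counters, any change to a light item can be imitated by a random group of $O(s)$ masks with constant probability. Order $\log n$ independent groups then hide everything about the distribution of the light items except its first $O(\log n)$ moments.

Section 2 gives definitions and earlier work. Section 3 presents a simple decoder and then the main one. Section 4 proves the lower bounds and Theorem 1.1.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Problem Statement

Items come from a finite universe of size at least $n$. A multiset $A$ has multiplicities $m_A(x)\in\mathbb Z_{\ge0}$ and size $|A|=\sum_xm_A(x)$. Intersection takes the minimum of the multiplicities and union takes the maximum. For $A,B$ not both empty,

$$J_{A,B}=\frac{|A\cap B|}{|A\cup B|}=\frac{1-D}{1+D},\qquad D=\frac{\|m_A-m_B\|_1}{|A|+|B|}.\tag{1}$$

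An estimate of $D$, clipped to $[0,1]$, therefore gives an estimate of $J_{A,B}$ with at most twice the error.

Both multisets are sketched with the same fully random hash functions, and counters hold exact integers. A decoder *has error $\varepsilon$* if, for every pair with at most $n$ distinct items in total, it returns $J_{A,B}\pm\varepsilon$ with probability at least $2/3$. It knows $n$ and has unlimited time. Unless stated otherwise, it receives both sketches, both sizes and all hash values.

### 2.2 Existing Solutions

*2.2.1 Purpose-built sketches.* MinHash [4] handles sets. For multisets, (1) and the Cauchy sketch of Indyk [5] give error $\varepsilon$ with $O(\varepsilon^{-2})$ counters; see also [6]. Our upper bound does not compete with these when the data structure can be chosen freely. Our lower bound shows that no homogeneous sketch comes close to them.

*2.2.2 Decoding counter arrays.* Linear counting [7] and the Odd Sketch [8] undo collisions by taking the logarithm of one statistic of an array. Kumar et al. [9] estimate the distribution of flow sizes from one row by expectation maximization. Ting [10] models Count-Min counters as compound Poisson variables in order to improve frequency estimates.

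Recovering the jump law of such a variable is called *decompounding* [11]. Taking the logarithm of an empirical transform is standard there [12], and Duval [13] proves impossibility results at high intensity. Wang [14] combines harmonic decompositions with sketches that subsample at many rates. We know of no earlier matching bounds for similarity from a plain table, even with one row.

*2.2.3 Estimation from samples.* Valiant and Valiant [15] showed that order $n/\log n$ samples suffice for many symmetric properties of a distribution. We use the method of polynomial approximation and moment matching developed in [16, 17, 18]. The reweighting of priors in Section 4 comes from Wu and Yang [16]. In its main regime, our error with $l$ counters has the order of the minimax error in [17, 18] with $l\log l$ samples.

Lower bounds for samples do not apply directly to a sketch, which sees the whole stream and has dependent rows. To handle integer counters we use Siegel's pigeonhole argument for short integer relations. Gribelyuk et al. [19] also use it for lower bounds on integer sketches.

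### 2.3 Sketching Algorithms

**Definition 2.1.** Let $V\subset\mathbb Z^s$ be finite. The associated sketch with $s$ counters draws an independent uniform *column* $g_x\in V$ for each item $x$ and stores $\sum_xm_A(x)g_x$. It is *homogeneous* if, for all $g,g'\in V$, some linear map of $\mathbb R^s$ permutes $V$ and sends $g$ to $g'$. We write $W\ge1$ for an integer bound on the absolute entries of the columns.

A Count-Min (CM) row of width $l$ has columns $e_{h(x)}$, where $h(x)$ is uniform in $\{1,\dots,l\}$. A Count sketch row has columns $\sigma(x)e_{h(x)}$, where $\sigma(x)$ is a random sign. A row of the formal SimiSketch has columns $(e_{h(x)},\sigma(x)e_{h(x)})$. The AMS sketch [20] with independent signs has $V=\{-1,1\}^s$.

Coordinate permutations and sign changes show that all four are homogeneous, with $W=1$. Stacking independent homogeneous sketches preserves homogeneity, so any number of rows of any widths is covered. Nonlinear variants, such as the SALSA counter merging in [1], fall outside the definition.

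### 2.4 Standard Facts

We use the following facts. See [21] for (F1) and [22] for (F2) and the duality behind (F3).

- **(F1) Efron–Stein.** Let $Z$ be a bounded function of independent variables indexed by $x$, and let $Z_x$ be a bounded function of all but the $x$-th. Then $\operatorname{Var}Z\le\sum_x\mathbb E(Z-Z_x)^2$.
- **(F2) Markov and Bernstein.** If $\deg P\le R$ and $|P|\le1$ on $[a,b]$, then on that interval $|P'(z)|\le\min\{2R^2/(b-a),\ R/\sqrt{(z-a)(b-z)}\}$.
- **(F3) Moment duality.** Suppose a continuous $f$ has uniform distance $E$ on $[a,b]$ from the polynomials of degree at most $R$. Then there are two probability measures on $[a,b]$ with equal moments up to order $R$ whose means of $f$ differ by $2E$.
- **(F4) Kantorovich–Rubinstein.** For two equally long lists of points in a metric space, the cost of a cheapest perfect matching is the supremum of $\sum_iG(p_i)-\sum_iG(p'_i)$ over 1-Lipschitz $G$.

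## 3 THE DECODERS

Both decoders leave the update procedure unchanged. The first has polynomially small error when the load $n/l$ is a small multiple of $\log n$. The second works at loads up to order $\log^2n$.

### 3.1 Simple version: The Count Decoder

Let $u$ be a real vector with at most $n$ nonzero entries. Let $C_1,\dots,C_l$ be its Count sketch row, with $l\ge6$, and put $\lambda=n/l$. Define

$$\hat\varphi(t)=\frac1l\sum_j\cos(tC_j),\qquad \hat\psi(t)=-\ln\max\{\hat\varphi(t),e^{-3\lambda}\},\qquad \hat N=\frac{2l}\pi\int_0^\infty\frac{\hat\psi(t)}{t^2}\,dt .$$

**Lemma 3.1.** $\mathbb E\big|\hat N-\|u\|_1\big|\le3e^{3\lambda}l^{-1/2}\|u\|_1$.

*Proof.* Fix $t$. Put $y_x=1-\cos(tu_x)$ and $\psi=\frac1l\sum_xy_x\le2\lambda$. By independence, $\varphi:=\mathbb E\hat\varphi=\prod_x(1-y_x/l)$. Since $r\le-\ln(1-r)\le r+r^2$ on $[0,1/2]$,

$$\psi\le-\ln\varphi\le(1+2/l)\psi\le3\lambda .$$

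Let $Z_x$ be the value of $\hat\varphi$ computed without item $x$, minus $y_x/l$. Let $X$ be the value of counter $h(x)$ without $x$. Then

$$\hat\varphi-Z_x=\frac1l\operatorname{Re}\Big[(1-e^{itX})(1-e^{it\sigma(x)u_x})\Big].$$

The second factor has squared modulus $2y_x$. The first has mean squared modulus $2(1-\mathbb E\cos tX)\le2\psi$. By (F1), $\operatorname{Var}\hat\varphi\le4\psi^2/l$.

The logarithm is $e^{3\lambda}$-Lipschitz on $[e^{-3\lambda},1]$, so

$$\mathbb E|\hat\psi-\psi|\le(2e^{3\lambda}l^{-1/2}+2/l)\psi\le3e^{3\lambda}l^{-1/2}\psi .$$

Now integrate, using $\int_0^\infty(1-\cos tr)t^{-2}dt=\pi|r|/2$. □

**Theorem 3.2.** *From Count sketch rows of width $l\ge6$ for $A$ and $B$, without the sizes or the hash values, one can estimate $J_{A,B}$ within $O(e^{3n/l}l^{-1/2})$ with probability $0.9$. For $l=\lceil12n/\ln n\rceil$ this error is $o(n^{-1/5})$. The same holds for CM rows of width $2l$.*

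*Proof.* The difference and the sum of the two rows are sketches of $m_A-m_B$ and $m_A+m_B$. Apply Lemma 3.1 and Markov's inequality to each, and estimate $D$ by the ratio. For the last claim, subtracting the counters of a CM row in disjoint pairs gives a Count sketch row of half the width. □

### 3.2 Formal version: The CM Decoder

We treat any fixed number $d$ of multisets $A_1,\dots,A_d$, each with a CM row of width $l\ge3$. In this subsection, constants may depend on $d$, and $|v|$ is the $\ell_1$ norm of a vector. Lipschitz constants refer to this norm.

Write $m(x)=(m_{A_1}(x),\dots,m_{A_d}(x))$. Let $S=\sum_x|m(x)|>0$, which equals the sum of all the counters. Normalize by

$$v_x=\frac lS\,m(x),\qquad X_j=\sum_{x:h(x)=j}v_x .$$

The decoder knows each $X_j$, and $\sum_x|v_x|=l$. For $z\in\mathbb R_{\ge0}^d$ define

$$\psi(z)=\frac1l\sum_x\big(1-e^{-\langle z,v_x\rangle}\big),\qquad \hat\psi(z)=-\ln\Big(\frac1l\sum_je^{-\langle z,X_j\rangle}\Big).$$

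**Lemma 3.3.** $\mathbb E|\hat\psi(z)-\psi(z)|\le2\|z\|_\infty e^{\|z\|_\infty}l^{-1/2}$.

*Proof.* Put $y_x=1-e^{-\langle z,v_x\rangle}\in[0,1]$ and $\hat\varphi=e^{-\hat\psi}$. Then $\psi\le\|z\|_\infty$. The mean $\varphi:=\mathbb E\hat\varphi=\prod_x(1-y_x/l)$ satisfies $\psi\le-\ln\varphi\le(1+1/l)\psi$.

Define $Z_x$ and $X$ as in Lemma 3.1. Now

$$\hat\varphi-Z_x=\frac{y_x}l\big(1-e^{-\langle z,X\rangle}\big).$$

The last factor lies in $[0,1]$ and has mean at most $\psi$. By (F1), $\operatorname{Var}\hat\varphi\le\psi^2/l$.

Jensen's inequality gives $\hat\varphi\ge e^{-\|z\|_\infty}$, and hence the same bound for $\varphi$. Therefore $\mathbb E|\hat\psi-\psi|\le\psi\,(e^{\|z\|_\infty}l^{-1/2}+1/l)$. □

**Rationale.** We know $\psi(z)$ to polynomial accuracy as long as $\|z\|_\infty$ is a small multiple of $\ln l$. We can therefore estimate $\frac1l\sum_xF(v_x)$ whenever $F$ is close to a combination of the corresponding exponentials with moderate coefficients. The next two lemmas build that combination. The first is a pointwise approximation bound of the classical Timan–Telyakovskii type (see [22]), which we prove in the form needed.

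**Lemma 3.4.** *Let $L\ge1$ be an integer, and let $f$ be 1-Lipschitz on $[0,1]^d$ with $f(0)=0$. There is a polynomial $P$ of degree at most $3L-3$ in each variable such that*

$$|f(\alpha)-P(\alpha)|\le C\min\{|\alpha|,\sqrt{|\alpha|}/L\}\qquad(\alpha\in[0,1]^d).$$

*Proof.* Write $\alpha_r=\sin^2\theta_r$ with $\theta_r\in[0,\pi/2]$. Let $\xi_1,\dots,\xi_d$ be independent with the Jackson density, which is proportional to $(\sin L\xi/\sin\xi)^4$ on $[-\pi/2,\pi/2]$. This expression has integral $\Theta(L^3)$ and is $O(\min\{L,1/|\xi|\}^4)$, so $\mathbb E\xi_r^2=O(L^{-2})$. Set

$$P_0(\alpha)=\mathbb E\,f\big(\sin^2(\theta_1+\xi_1),\dots,\sin^2(\theta_d+\xi_d)\big).$$

This is an even trigonometric polynomial of degree at most $2L-2$ in each $2\theta_r$. It is therefore a polynomial of that degree in each $\alpha_r$. Since $|\sin^2(\theta+\xi)-\sin^2\theta|\le2|\xi|\sin\theta+\xi^2$, we have

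$$|P_0-f|\le C(\sqrt{|\alpha|}/L+L^{-2}),\qquad |P_0|\le C(|\alpha|+L^{-2}).$$

Let $\beta(\alpha)=\prod_r\big(\sin L\theta_r/(L\sin\theta_r)\big)^2$. Each factor is a polynomial in $\alpha_r$ of degree $L-1$, lies in $[0,1]$, and equals $1$ at $0$. Thus $1-\beta\le2L^2|\alpha|$ by (F2). Directly from the definition, $\beta\le d/(L^2|\alpha|)$.

Take $P=(1-\beta)P_0$. If $|\alpha|\ge L^{-2}$, then $|P-f|\le|P_0-f|+\beta|P_0|\le C\sqrt{|\alpha|}/L$. Otherwise both $|P|$ and $|f|$ are $O(|\alpha|)$. □

**Lemma 3.5.** *Let $L,T\ge1$ be integers, and let $F$ be 1-Lipschitz on $\mathbb R^d_{\ge0}$ with $F(0)=0$. There are coefficients $c_{j,p}$, for $0\le j\le T$ and $p\in\{0,\dots,3L\}^d$, with $|c_{j,p}|\le2^jC^L$ and*

$$\Big|F(v)-\sum_{j,p}c_{j,p}\big(1-e^{-\langle p,v\rangle/2^j}\big)\Big|\le C\Big(\min\Big\{|v|,\frac{\sqrt{|v|}}L\Big\}+\frac{|v|}L\Big)\qquad(|v|\le2^T).$$

*Proof.* Let $\chi(t)=\max\{0,\min\{1,2-t\}\}$. Put

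$$F_0(v)=F(v)\chi(|v|),\qquad F_j(v)=F(v)\big(\chi(|v|/2^j)-\chi(|v|/2^{j-1})\big)\quad(j\ge1).$$

Then $F=\sum_{j\le T}F_j$ on $|v|\le2^T$. Each $F_j$ is $O(1)$-Lipschitz and vanishes for $|v|\ge2^{j+1}$.

At scale $j$, substitute $\alpha_r=1-e^{-v_r/2^j}$ and set $f_j(\alpha)=2^{-j}F_j(v)$. This function vanishes once some $\alpha_r\ge1-e^{-2}$. On the rest of the cube the map $\alpha\mapsto v/2^j$ is $e^2$-Lipschitz. So $f_j$ extends to an $O(1)$-Lipschitz function on $[0,1]^d$. For $j\ge1$ it vanishes on $|\alpha|\le1/3$, and hence $f_j/|\alpha|^2$ is also $O(1)$-Lipschitz.

Approximate $f_0$ by Lemma 3.4. Since $|\alpha|\le|v|$, the error is $O(\min\{|v|,\sqrt{|v|}/L\})$. For $j\ge1$, approximate $f_j/|\alpha|^2$ by Lemma 3.4 and multiply by the polynomial $|\alpha|^2$. The errors in these $F_j$ add up to at most

$$\frac CL\sum_{j\ge1}2^j\min\{1,|v|/2^j\}^2=O(|v|/L).$$

Each approximant of an $f_j$ has degree at most $3L$ in each variable, is $O(1)$ on the cube, and vanishes at $\alpha=0$. Expand it in products of the Chebyshev polynomials $\mathsf T_k(2\zeta_r-1)$, where $\zeta_r=1-\alpha_r=e^{-v_r/2^j}$. The coefficients of this expansion are $O(1)$. The monomial coefficients of $\mathsf T_k(2\zeta-1)$ have absolute sum $|\mathsf T_k(-3)|\le6^k$. So the approximant is $\sum_pa_p\zeta^p$ with $|a_p|\le C^L$. It vanishes at $\zeta=(1,\dots,1)$, and thus equals $-\sum_pa_p(1-\zeta^p)$. Take $c_{j,p}=-2^ja_p$. □

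We can now define the decoder. Let $\mathcal G$ be the class of 1-Lipschitz functions $G$ on $\mathbb R^d_{\ge0}$ with $G(0)=0$. To estimate $\frac1S\sum_xG(m(x))$, apply Lemma 3.5 with

$$F(v)=\frac lS\,G\Big(\frac Sl\,v\Big),\qquad T=\lceil\log_2l\rceil,\qquad L=\max\{1,\lfloor c_d\ln l\rfloor\},$$

where $c_d>0$ is a small constant. Return

$$\hat G=\sum_{j,p}c_{j,p}\,\hat\psi(p/2^j).$$

**Theorem 3.6.** *Let $w_x=|m(x)|/S$. For every fixed $d$ and every $l\ge3$,*

$$\mathbb E\sup_{G\in\mathcal G}\Big|\hat G-\frac1S\sum_xG(m(x))\Big|\le C\left(\sum_x\min\Big\{w_x,\sqrt{\frac{w_x}{l\ln^2l}}\Big\}+\frac1{\ln l}\right).$$

*Proof.* The target equals $\frac1l\sum_xF(v_x)$, and $|v_x|=lw_x\le2^T$. If $\hat\psi$ were replaced by $\psi$, summing Lemma 3.5 over $x$ would give the stated bound.

For all $G$ at once, the replacement changes $\hat G$ by at most

$$C^L\sum_{j,p}2^j\,\big|\hat\psi(p/2^j)-\psi(p/2^j)\big| .$$

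By Lemma 3.3, the mean of this quantity is at most $C^L(T+1)(3L+1)^d\cdot6Le^{3L}l^{-1/2}$. This is $O(l^{-1/4})$ when $c_d$ is small enough. □

**Corollary 3.7.** *Suppose some $K$ items carry at least $(1-\delta)S$ of the mass, and put $E=C\big(\delta+(1+\sqrt{K/l})/\ln l\big)$. With probability $0.9$, a decoder that knows neither $K$ nor $\delta$ can*

1. *estimate $J_{A_1,A_2}$ within $E$, when $d=2$; and*
2. *output $d$ multisets with multiplicity vectors $m'(x)$ such that $\sum_x|m(x)-m'(\pi(x))|\le ES$ for some permutation $\pi$ of the universe.*

*Proof.* In Theorem 3.6, use the square root for the $K$ items and apply Cauchy–Schwarz. Use $w_x$ for the other items. By Markov's inequality, all the estimates $\hat G$ have error at most $E/2$ with probability $0.9$.

For (1), take $G(a,b)=|a-b|$ and use equation (1). For (2), consider the finitely many tuples of total size $S$, and output one that minimizes $\sup_G|\hat G-\frac1S\sum_xG(m'(x))|$. Its statistics are within $E$ of the true ones, so (F4) supplies $\pi$. □

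For Jaccard similarity the coefficients depend only on $l$. Once they are computed, a query takes $O(l\log^3l)$ arithmetic operations, exponentials and logarithms. We claim no time bound for part (2).

## 4 LOWER BOUNDS

### 4.1 Setup

Fix a homogeneous sketch with $s$ counters, and put $H=\lceil1200s^{5/2}W\rceil$. Say that columns $g_1,\dots,g_N$ *cover* a column $g$ if there are an integer $q$ and an integer vector $u$ with

$$qg=\sum_ju_jg_j,\qquad1\le q\le H,\qquad\|u\|_2\le2q .$$

The next lemma is the only place where homogeneity is used.

**Lemma 4.1.** *For every $g\in V$, a list of $8s$ independent uniform columns covers $g$ with probability at least $1/2$.*

*Proof.* First take any $N=8s+1$ columns $g_1,\dots,g_N$. Call $u\in\mathbb Z^N$ a *relation* if $\sum_ju_jg_j=0$, and call it *short* if $\|u\|_\infty\le H_0:=4sW$.

Any $2s$ of the columns support a nonzero short relation. Indeed, there are $(H_0+1)^{2s}$ combinations of them with coefficients in $\{0,\dots,H_0\}$. These take at most $(H_0^2+1)^s$ values, so two coincide.

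Let $Y\subseteq\mathbb R^N$ be the span of the short relations. It meets every coordinate subspace of dimension $2s$ nontrivially. Every subspace has a complementary coordinate subspace, so the codimension of $Y$ is less than $2s$. The orthogonal projection $\Pi$ onto $Y$ thus satisfies $\sum_i(1-\Pi_{ii})<2s$. Hence all but at most $4s$ indices have $\Pi_{ii}\ge1/2$.

For such an index $i$, the unit vector $y=\Pi e_i/\|\Pi e_i\|_2$ lies in $Y$ and has $y_i=\sqrt{\Pi_{ii}}\ge0.7$. Put $\tau=10N^{3/2}H_0$. Express $\tau y$ in a basis of short relations and round its coefficients to integers. The result is a relation $u$ with $\|u-\tau y\|_2\le N^{3/2}H_0=\tau/10$. So $u_i\ge0.6\tau$ and $\|u\|_2\le1.1\tau\le\min\{2u_i,H\}$. This shows that $g_i$ is covered by the other columns.

Now draw the $N$ columns independently. By exchangeability, the first is covered by the others with probability at least $1/2$. A linear map that permutes $V$ preserves both covering and the uniform law on $V$. By homogeneity, the conditional probability given $g_1=g$ is therefore the same for every $g$. □

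For the rest of the section, $n$ is large and

$$n/\ln^3n\le s\le n/(400\ln n).$$

The lower restriction loses nothing, since we may append counters that are always zero. When the decoder is given the sizes, we first append one coordinate equal to $1$ in every column. Both operations preserve homogeneity and affect the bounds below only through their constants.

**Parameters.** Given a constant $0<\eta\le1$, put

$$n'=\lfloor n/2\rfloor,\qquad R=\lceil4\ln n\rceil,\qquad \Gamma=\frac{\eta n'}{6500s},\qquad Q=n^3RH,\qquad M=\lceil200Q\Gamma/R\rceil .$$

For large $n$ we have $8\le\Gamma\le\ln^3n$.

**Hard instances.** For a probability measure $\mu$ on $[-\Gamma,\Gamma]$, define a random integer vector $y(\mu)$ with independent entries of two kinds.

- There are $n'$ *signal* items. Each has value $\lfloor Qz+\xi\rfloor$, where $z\sim\mu$ and $\xi$ is independent and uniform on $[0,Q/n]$.
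- There are $4R$ groups of $8s$ *mask* items. Each has value $t\in\{0,\dots,M\}$ with probability $\rho(t)=\frac2M\sin^2(\pi t/M)$.

This uses at most $n$ items, and all values are at most $n^6W$ in absolute value. Each signal is within $Q/n$ of $Qz$. The masks have total mass at most

$$32sRM\le\eta n'Q.\tag{2}$$

### 4.2 What the Masks Hide

**Lemma 4.2.** *Suppose $\mu_0$ and $\mu_1$ on $[-\Gamma,\Gamma]$ have equal moments up to order $R-1$. Then the joint laws of (all columns, sketch of $y(\mu_i)$), for $i=0,1$, have total variation distance at most $3/n$.*

*Proof.* By Lemma 4.1 and Hoeffding's inequality, a given signal column is covered by fewer than $R$ of the $4R$ groups with probability at most $e^{-R/2}\le n^{-2}$. At a cost of $n'/n^2$, fix columns for which every signal is covered by at least $R$ groups.

We change the signals from $\mu_0$ to $\mu_1$ one at a time. Consider one signal, with column $g$, and condition on the other signals. Fix any test $f:\mathbb Z^s\to[0,1]$. For real $t$, let $F(t)$ be the mean over the masks of $f(\text{sketch})$ when this signal has value $\lfloor t\rfloor$.

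*Shifting a group.* Extend $\rho$ by zero to $\mathbb Z$. Its definition gives $\|\sqrt{\rho(\cdot-1)}-\sqrt\rho\|_2\le\sqrt2\pi/M$. Squared Hellinger distance is subadditive over products, and $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$ for probability vectors. So for every integer vector $u$,

$$\big\|\rho^{\otimes8s}(\cdot-u)-\rho^{\otimes8s}\big\|_1\le9\|u\|_2/M.\tag{3}$$

*Using $R$ groups.* Take $R$ groups that cover $g$, with witnesses $(q_r,u^{(r)})$. Increasing $t$ by $q_r$ changes the sketch exactly as adding $u^{(r)}$ to the values in group $r$ does. Write $\nabla_qF(t)=F(t+q)-F(t)$.

The groups are independent. Hence $\nabla_{q_1}\cdots\nabla_{q_R}F(t)$ is the integral of $f(\text{sketch})$ against a product measure, whose factors are the $R$ signed measures in (3) and the laws of the remaining groups. It follows that

$$|\nabla_{q_1}\cdots\nabla_{q_R}F(t)|\le\prod_{r=1}^R\frac{18q_r}M\qquad\text{for all }t.$$

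*Smoothing.* Let $\omega=\sum_r\omega_r$, where the $\omega_r$ are independent and uniform on $[0,q_r]$. Put $\tilde F(t)=\mathbb EF(t+\omega)$. Then $\tilde F^{(R-1)}$ is Lipschitz, and almost everywhere

$$|\tilde F^{(R)}|=\frac{|\nabla_{q_1}\cdots\nabla_{q_R}F|}{q_1\cdots q_R}\le(18/M)^R .$$

By Taylor's theorem, the function $z\mapsto\mathbb E\tilde F(Qz+\xi)$ differs on $[-\Gamma,\Gamma]$ from a polynomial of degree at most $R-1$ by at most

$$\frac{(18Q\Gamma/M)^R}{R!}\le\Big(\frac{18e}{200}\Big)^R\le n^{-4}.$$

Its means under $\mu_0$ and $\mu_1$ therefore differ by at most $2n^{-4}$.

Finally, $\xi+\omega$ and $\xi$ have total variation distance at most $RH/(Q/n)=n^{-2}$. Replacing $\tilde F$ by $F$ costs at most that much under each $\mu_i$. So one step changes the mean of $f$ by at most $4n^{-2}$. The total cost is at most $5n'/n^2\le3/n$. □

### 4.3 The Optimal Error

**Lemma 4.3.** *There are $b\in[2,4]$ and probability measures $\mu_0,\mu_1$ on $[0,\Gamma]$, each of mean $1$ and with equal moments up to order $R$, such that*

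$$\big|\mathbb E_{\mu_0}\min\{z,b\}-\mathbb E_{\mu_1}\min\{z,b\}\big|\ge\gamma:=\frac1{18}\min\Big\{1,\frac{\sqrt\Gamma}{5R}\Big\}.$$

*Proof.* Put $a=18\gamma\le1$, and let $f_b(z)=\min\{z,b\}/z$ on $[1,\Gamma]$. Suppose each of $f_{3-a},f_3,f_{3+a}$ is within $a/36$ of a polynomial of degree at most $R$. Then such a polynomial $P$ is within $a/9$ of

$$2f_3(z)-f_{3-a}(z)-f_{3+a}(z)=\frac{\max\{0,a-|z-3|\}}z .$$

This function has maximum $a/3$ at $z=3$ and vanishes at $3+a$. So $|P|\le4a/9$ on $[1,\Gamma]$, and $|P'|\ge1/9$ somewhere in $[3,4]$. But $(z-1)(\Gamma-z)\ge\Gamma$ on $[3,4]$. There (F2) gives $|P'|\le4aR/(9\sqrt\Gamma)\le4/45$, a contradiction.

By (F3), for some $b\in\{3-a,3,3+a\}$ there are probability measures $\nu_0,\nu_1$ on $[1,\Gamma]$ with equal moments up to order $R$ whose means of $f_b$ differ by at least $\gamma$. Let $\mu_i(dz)=\nu_i(dz)/z$ on $[1,\Gamma]$, and put the remaining probability at $0$. □

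**Theorem 4.4.** *There is $c>0$ such that, for large $n$, no decoder of a homogeneous sketch with $s\le cn/\ln n$ counters has error*

$$\varepsilon=c\min\Big\{1,\frac{\sqrt{n/s}}{\ln n}\Big\}.$$

*This holds even if $B$ is known and all multiplicities are at most $n^6W$. Nor can a decoder recover every such $A$ up to renaming, with $\ell_1$ error $\varepsilon|A|$ and probability $2/3$.*

*Proof.* Take $\eta=1$ and the measures of Lemma 4.3. In case $i\in\{0,1\}$, let $A$ have multiplicities $y(\mu_i)$. In both cases let $B$ contain each signal item $\lfloor Qb\rfloor$ times and nothing else. The sketch of $B$ is a function of the columns. By Lemma 4.2, the decoder's views in the two cases are within $3/n$ in total variation.

Put $I_i=\mathbb E_{\mu_i}\min\{z,b\}$. Let $\kappa\le1$ be the expected mask mass divided by $n'Q$. The following two quantities are sums of independent terms and have variance $O(\ln^3n/n)$. So with probability $1-o(1)$,

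$$\frac{|A\cap B|}{n'Q}=I_i\pm n^{-1/3},\qquad\frac{|A|+|B|}{n'Q}=1+b+\kappa\pm n^{-1/3}.$$

Hence $J_{A,B}=I_i/(1+b+\kappa-I_i)\pm O(n^{-1/3})$. Since $1+b+\kappa\le6$, the two centers differ by at least $\gamma/6$. Also $\gamma=\Omega(1/\ln n)$, which dominates $n^{-1/3}$.

A decoder with error $\gamma/20$ would thus identify $i$ with probability $2/3-o(1)$ in both cases, which is impossible. Finally, $\gamma$ has the order stated in the theorem.

For recovery, use the statistic $\sum_x\min\{m_A(x),Qb\}/(n'Q)$. It concentrates in the same way, and the masks contribute equally to its two means. So its centers differ by $\gamma-o(\gamma)$ or more. The statistic is invariant under renaming, and $|A|\le3n'Q$ with probability $1-o(1)$. Recovery with error $\gamma|A|/20$ would therefore identify $i$ as well. □

### 4.4 Complete Failure, and the Cost of Signs

**Lemma 4.5.** *Let $p\in\{1,2\}$, $0<\eta<1$ and $\Gamma^p\ge1+2R^2/\eta^2$. There are probability measures $\mu_0,\mu_1$ on $\{0\}\cup[1,\Gamma]$ under which $z^p$ has mean $1$ and equal moments up to order $R$, and*

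$$\mathbb E_{\mu_0}|z-1|\le2\eta,\qquad\Pr_{\mu_1}[z>0]\le2\eta .$$

*Proof.* Consider polynomials of degree at most $R$ with the uniform norm on $[1,\Gamma^p]$. By (F2), the functional $P\mapsto P(1)-P(1/\eta)$ has norm at most $2R^2/(\eta(\Gamma^p-1))\le\eta$. By the Hahn–Banach and Riesz theorems, it is given by a signed measure $\tau_+-\tau_-$ whose two parts have total mass at most $\eta$. It annihilates constants, so both parts have the same mass $t$.

Writing $\delta_r$ for a point mass, the probability measures

$$\nu_0=\frac{\delta_1+\tau_-}{1+t},\qquad\nu_1=\frac{\delta_{1/\eta}+\tau_+}{1+t}$$

have equal moments up to order $R$. Under $\mu_i$, let $r=z^p$ have law $\nu_i(dr)/r$, with the remaining probability at $0$. This gives the claims about moments.

Under $\mu_0$ we have $\Pr[z\ne1]\le\eta$ and $\mathbb E[z\mathbf 1_{z>1}]\le\mathbb E[r\mathbf 1_{r>1}]\le\eta$. Under $\mu_1$ we have $\Pr[z>0]\le\eta+t$. □

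**Theorem 4.6.** *For every $0<\delta<1/2$ there is $c_\delta>0$ such that the following holds for large $n$. In each setting below, no decoder distinguishes $J_{A,B}\ge1-\delta$ from $J_{A,B}\le\delta$ with probability $2/3$ on all pairs with at most $n$ distinct items and multiplicities at most $n^6W$.*

*(a) The sketch is homogeneous and $s\le c_\delta n/\ln^2n$.*

*(b) The sketch is homogeneous with $V=-V$, as Count sketch is, $s\le c_\delta n/\ln n$, and the decoder sees only the two sketches, without the sizes or hash values.*

*Proof.* Choose $\eta$ small in terms of $\delta$, and then $c_\delta$ small in terms of $\eta$. Lemma 4.5 then applies with $p=1$ in (a) and with $p=2$ in (b).

(a) In case $i$, let $A$ have multiplicities $y(\mu_i)$. Let $B$ contain each signal item $Q$ times, so that $|B|=n'Q$. By (2),

$$\text{case 0:}\quad\mathbb E(1-J_{A,B})\le\frac{\mathbb E\|m_A-m_B\|_1}{|B|}\le4\eta,\qquad\quad\text{case 1:}\quad\mathbb EJ_{A,B}\le\frac{\mathbb E|A\cap B|}{|B|}\le4\eta .$$

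By Markov's inequality, each case satisfies its promise with probability at least $0.99$. A successful decoder would contradict Lemma 4.2.

(b) Let $\bar\mu_i$ be the law of $\pm z$, where $z\sim\mu_i$ and the sign is uniform. The odd moments vanish and the even moments agree, so Lemma 4.2 applies to $\bar\mu_0,\bar\mu_1$.

Say that a random multiset has *type $i$* if its multiplicities are the absolute values of $y(\bar\mu_i)$. Since $V=-V$, taking absolute values does not change the marginal law of the sketch. So the sketches of the two types are within $3/n$ in total variation.

A multiset of type 0 has size at least $n'Q/2$ with probability $1-O(\eta)$. Under $\mu_1$, Cauchy–Schwarz gives $\mathbb Ez\le\sqrt{2\eta}$. With (2), a multiset of type 1 has expected size $O(\sqrt\eta\,n'Q)$.

Run this construction with $\lfloor n/3\rfloor$ in place of $n$ to obtain independent multisets $U,U_A,U_B$ on disjoint items. In case $i$, let $U$ have type $i$, and let $U_A$ and $U_B$ have type $1-i$. Put $A=U\cup U_A$ and $B=U\cup U_B$. Then

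$$J_{A,B}=\frac{|U|}{|U|+|U_A|+|U_B|},$$

so each case satisfies its promise with probability at least $0.99$.

The three component sketches are independent and determine the decoder's view. The two views are therefore within $O(1/n)$ in total variation, and no decoder succeeds. □

*Proof of Theorem 1.1.* For the upper bound, first suppose $\varepsilon\ge(\ln n)^{-1/2}$. Apply Corollary 3.7 with $K=n$, $\delta=0$ and $l=\lceil C'n/(\varepsilon^2\ln^2n)\rceil$. Then $\ln l\ge\frac12\ln n$, so the error is at most $\varepsilon$ when $C'$ and $n$ are large. If $\varepsilon<(\ln n)^{-1/2}$, then $s^*=n/\ln n$ and Theorem 3.2 applies.

For the lower bound, Theorem 4.4 covers all $\varepsilon$ below an absolute constant. For the remaining $\varepsilon\le1/4$ we have $s^*=\Theta(n/\ln^2n)$, and Theorem 4.6(a) applies with $\delta=1/5$. □

## 5 CONCLUSION

We have determined the worst-case number of counters that homogeneous sketches need for multiset Jaccard similarity, under fully random hashing and for errors between $n^{-1/5}$ and $1/4$. One Count-Min row is optimal up to a constant factor. At constant error it needs $\Theta(n/\log^2n)$ counters, and with that many it also recovers the multisets approximately, up to renaming.

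No choice of decoder, rows or signs improves this order. A much smaller sketch must rely on assumptions about the data, such as skew, or leave the homogeneous class, as the Cauchy sketch does. Our bounds are asymptotic, and the degree $L$ in the CM decoder grows slowly. We have not evaluated the decoders at practical table sizes.
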